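\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\ws}[1]{\big\langle\!\!\big\langle #1\big\rangle\!\!\big\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{No Need to Poll: The Local Gauss-Southwell Rate\\ with One Exchange per Iteration}
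\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous decentralized optimization, a node that activates must decide which neighbor to update with. The local Gauss-Southwell (GS) rule picks the neighbor with the largest dual gradient. It can save a factor of the maximum degree $N$ in iterations, but it has to poll all neighbors first, which costs the same factor in messages.
We show that the GS rate can be obtained without polling. Our rule sends the same messages as uniform gossip, uses no clock, momentum or knowledge of the topology, and stores one scalar per neighbor.
If the GS rule is guaranteed to reduce the error by a factor $e$ every $K$ activations per node, ours does so every $(1+O(\delta))K+O(N^2/\delta^5)$ activations, for any $\delta\le 1/2$. Hence for $K\gg N^2$ it matches the GS guarantee, leading constant included, and with it the guarantee of the best fixed contact probabilities.
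With one tuned parameter the bound becomes $O(K+N\sqrt K)$, and we prove that this order is optimal for set-wise coordinate descent without polling.
Finally, on networks the overhead can be paid once and for all: a single run of the rule on random test vectors produces fixed contact probabilities whose spectral gap is within $O(\log n)$ of the best possible, where $n$ is the number of nodes.
\end{abstract}

\section{Introduction}

When data are spread over sensors, devices or servers, the main cost of fitting a common model is often the number of messages exchanged. We consider $n\ge2$ nodes, linked by a connected graph with $E$ edges and maximum degree $N$, that must solve
\begin{equation}\label{eq:primal}
\underset{\theta\in\R^d}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta),
\end{equation}
where only node $i$ has access to $f_i$. At each iteration a uniformly random node activates and performs an update with one neighbor.

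Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{costantini2022,costantini2025} asked whether a good choice of this neighbor speeds up convergence. They described the process as \emph{set-wise coordinate descent} (CD) on the dual of \eqref{eq:primal}, and compared the uniform choice (SU-CD) with the Gauss-Southwell choice (SGS-CD), in which a node updates with the neighbor it disagrees with most. The GS choice improves the guaranteed number of iterations by a factor of up to $N$. However, the node finds that neighbor by collecting a vector from each of its neighbors. On a regular graph, even the largest possible gain in iterations is therefore used up by the polling. Obtaining the benefit of SGS-CD at the cost of SU-CD was left as an open problem in \cite{costantini2022}. This is our question: \emph{can the network converge at the GS rate if a node hears only from the neighbor it has already picked?}

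We show that it can, and we determine in which regime. Three obstacles have to be overcome. (i) The greedy neighbor cannot be tracked, because it may change at every activation, and an update removes the very disagreement that it reveals. (ii) The disagreements shrink geometrically at a rate that no node knows, so regret bounds for rewards in a fixed range do not give a linear rate. (iii) The rewards of each node are produced by the choices of all the others, and there are no common rounds.

Our answer to (i) is that tracking is unnecessary. By convexity, the suboptimality is controlled by a \emph{moving average} of the gradients. It is therefore enough for each node to keep up with the best \emph{fixed} neighbor over its recent past. For (ii) and (iii) we use a bandit rule whose regret is bounded by the decrease of the objective that the node itself produces.

Let $K$ be the condition number that governs SGS-CD, and call $n$ iterations a \emph{round}. Our contributions are the following (see also Table~\ref{tab:rates}).

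\begin{itemize}
\item We introduce \emph{Set-wise Bandit CD} (SB-CD), which has the same messages and the same update as SU-CD. For any $\delta\le1/2$ it needs at most $(1+\delta)^{15}(K+2N^2/\delta^5)$ rounds per factor $e$ of accuracy. The selection rule of a node has no input other than $\delta$, its degree and its own past exchanges (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}).

\item Given an estimate of $K$, the bound improves to $O(K+N\sqrt K)$. We prove a matching lower bound for general set-wise problems (Theorem~\ref{thm:lower}). Thus, in the worst case, the GS rate is attainable without polling, up to a constant, if and only if $K=\Omega(N^2)$.

\item On networks, the overhead need not be paid again for every digit of accuracy. The contact frequencies of one run of SB-CD on random test vectors are an $O(\log n)$-approximation of the optimal gossip probabilities (Theorem~\ref{thm:learn}). They give the GS rate up to logarithmic factors on every graph, for all subsequent problems.

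\item We exhibit networks on which SB-CD sends $\Omega(N)$ times fewer messages than both SU-CD and SGS-CD, and on which no neighbor selection rule reaches constant accuracy more than a constant factor sooner (Section~\ref{sec:example}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Guarantees for set-wise CD in terms of $K\ge 8$ and $N$}\label{tab:rates}
\begin{tabular}{|lcc|}\hline
Selection rule & Vectors sent per iteration & Rounds per factor $e$\\ \hline
SU-CD \cite{costantini2022} & $2$ & $NK$\\
SGS-CD \cite{costantini2022} & up to $N+1$ & $K$\\
SB-CD, $K$ unknown & $2$ & $(1+O(\delta))K+O(N^2/\delta^5)$\\
SB-CD, $K$ known & $2$ & $O(K+N\sqrt K)$\\
Any rule without polling & $2$ & $\Omega(K+N\sqrt K)$\\ \hline
\end{tabular}
\end{table}

\section{Related work}

Greedy neighbor selection for averaging goes back to \"Ustebay et al.\ \cite{ustebay2010}, who noted that one greedy step is at least as good as one step with any fixed probabilities. Their nodes learn their neighbors' values by overhearing broadcasts. Max-gossip \cite{verma2021} and SGS-CD \cite{costantini2022,costantini2025} also use the current values of all neighbors, and the method of \cite{shin2019} polls a random subset of them. We know of no earlier rule that is proved to reach the greedy rate with one exchange per activation.

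In single-machine CD, the advantage of the GS rule was quantified in \cite{nutini2015}. Cheaper substitutes use approximate gradients \cite{stich2017} or bandit algorithms \cite{namkoong2017,salehi2018}, so the idea of treating coordinates as bandit arms is not ours. As far as we know, those analyses compare with uniform or fixed sampling, or depend on how accurate the stale estimates remain. Ours needs no such accuracy.

The best fixed gossip probabilities solve a semidefinite program. Boyd et al.\ \cite{boyd2006} solve it by a distributed subgradient method, with an eigenvector computation in each step. Weights based on effective resistances are studied in \cite{can2019}. Momentum is another route to faster convergence. The methods of \cite{hendrikx2019,even2021} change the update and rely on a shared schedule or a common clock; we compare with them in Section~\ref{sec:discussion}.

Our proofs use several known tools. The selection rule is a discounted form of Blackwell's approachability strategy \cite{blackwell1956}, close to regret matching \cite{hart2000}, with importance-weighted feedback \cite{auer2002}. The averaged linear model comes from aggregate subgradient methods \cite{kiwiel1983}, and the exponentially weighted sums follow the small-gain approach of \cite{nedic2017}. The lower bound hides the chain function of \cite{nesterov2004} among other coordinates and uses the zero-respecting model of \cite{carmon2020}; see \cite{lobanov2026} for a related bound under uniform sampling. Theorem~\ref{thm:learn} uses the potential of the cut-matching game \cite{krv2009}, with SB-CD in place of the maximum flow computation.

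\section{Dual formulation}

We recall the setting of \cite{costantini2022} and isolate the properties that we use. Each $f_i$ is $M_i$-smooth and $\mu_i$-strongly convex, and $\kappa=M_{\max}/\mu_{\min}$. Node $i$ has neighbors $\Ncal_i$, incident edges $\Scal_i$ and degree $N_i$, so that $N=\max_iN_i$. Unmarked norms are Euclidean.

Let $A\in\R^{n\times E}$ be the signed incidence matrix and $\Lambda=A\otimes I_d$. The dual of \eqref{eq:primal} has one block $\lambda_\ell\in\R^d$ per edge and consists in minimizing
\begin{equation}\label{eq:dual}
F(\lambda)=\sum_{i=1}^n f_i^*\big((\Lambda\lambda)_i\big),
\end{equation}
where $f_i^*$ is the Fenchel conjugate. Node $i$ holds the estimate $\theta_i=\nabla f_i^*((\Lambda\lambda)_i)$, and $\nabla F(\lambda)=\Lambda^T\theta$. Thus for an edge $\ell\equiv(i,j)$ the block $\nabla_\ell F(\lambda)=\pm(\theta_i-\theta_j)$ is obtained by one exchange. We write $\Delta(\lambda)=F(\lambda)-\min F$. Smoothness of the $f_i^*$ gives $\sum_i\norm{\theta_i-\theta^*}^2\le 2\Delta(\lambda)/\mu_{\min}$, where $\theta^*$ solves \eqref{eq:primal}, so it suffices to bound $\Delta$.

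The main theorem holds for arbitrary nonempty sets $\Scal_1,\dots,\Scal_n$ that cover $\{1,\dots,E\}$, with $N_i=|\Scal_i|$. It therefore also applies to workers that share a parameter server. The Set-Max norm of \cite{costantini2022} is
\[
\norm{g}_{\SM}^2=\sum_{i=1}^n\max_{\ell\in\Scal_i}\norm{g_\ell}^2 .
\]
Given a subspace $\Rcal$, we define the dual seminorm $\norm{h}_*=\max\{\ip{g,h}:g\in\Rcal,\ \norm g_{\SM}\le1\}$.

\begin{assumption}\label{ass}
$F:\R^{Ed}\to\R$ is differentiable, has a minimizer $\lambda^*$, and all its gradients lie in $\Rcal$. There are $L,\sigma>0$ such that for all $\lambda$
\begin{align}
F(\lambda+h)&\le F(\lambda)+\ip{\nabla F(\lambda),h}+\tfrac L2\norm h^2&&\text{for all $h$ supported on one block,}\label{eq:smooth}\\
F(\lambda+h)&\ge F(\lambda)+\ip{\nabla F(\lambda),h}+\tfrac\sigma2\norm h_*^2&&\text{for all $h$.}\label{eq:sc}
\end{align}
We set $K=L/\sigma$. The assumption remains true if $L$ is increased or $\sigma$ is decreased.
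\end{assumption}

To express $K$ for a network, let $V(\theta)=\sum_i\norm{\theta_i-\bar\theta}^2$, where $\bar\theta$ is the mean of the $\theta_i$. Suppose node $i$ contacts $j\in\Ncal_i$ with a fixed probability $P_{ij}$. Define
\[
\gamma(P)=\min_{V(\theta)=1}\sum_i\sum_{j\in\Ncal_i}P_{ij}\norm{\theta_i-\theta_j}^2,\qquad
\gamma^*=\max_P\gamma(P),\qquad
\gamma_{\SM}=\min_{V(\theta)=1}\sum_i\max_{j\in\Ncal_i}\norm{\theta_i-\theta_j}^2 .
\]
Here $\gamma(P)$ is the spectral gap of the Laplacian with weights $P_{ij}+P_{ji}$, whatever the value of $d$, and maximizing it is the semidefinite program of \cite{boyd2006}. For $d=1$, $\gamma_{\SM}$ is the constant $\lambda_\infty$ of \cite{bht2000}. The comparison \eqref{eq:gammas} below is known (see \cite{lrv2013}); we include the short proof.

\begin{lemma}\label{lem:network}
The function \eqref{eq:dual} satisfies Assumption~\ref{ass} with $\Rcal=\operatorname{range}(\Lambda^T)$, $L=2/\mu_{\min}$ and $\sigma=\gamma_{\SM}/M_{\max}$, so that $K=2\kappa/\gamma_{\SM}$. Moreover $\Delta(\lambda)\le M_{\max}V(\theta)/2$, and
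\begin{equation}\label{eq:gammas}
\gamma^*\le\gamma_{\SM}\le O(\log 2N)\,\gamma^* .
\end{equation}
\end{lemma}

\begin{proof}
Each $f_i^*$ is $1/\mu_i$-smooth and a block enters two terms of \eqref{eq:dual}, which gives \eqref{eq:smooth}. Each $f_i^*$ is $1/M_i$-strongly convex, so
\begin{equation}\label{eq:sc2}
F(\lambda+h)\ge F(\lambda)+\ip{\nabla F(\lambda),h}+\norm{\Lambda h}^2/(2M_{\max}).
\end{equation}
Let $g=\Lambda^T\vartheta$. Subtracting the mean from the $\vartheta_i$ does not change $g$, hence
\[
|\ip{g,h}|\le\sqrt{V(\vartheta)}\,\norm{\Lambda h}\le\norm g_{\SM}\norm{\Lambda h}/\sqrt{\gamma_{\SM}} .
\]
Thus $\norm{\Lambda h}^2\ge\gamma_{\SM}\norm h_*^2$, and \eqref{eq:sc} follows. Using the first of these two inequalities in \eqref{eq:sc2}, with $\vartheta=\theta$ and $h=\lambda^*-\lambda$, gives the bound on $\Delta$.

A maximum dominates an average, so $\gamma^*\le\gamma_{\SM}$. For the other bound it suffices to take $d=1$. By the minimax theorem, $\gamma^*=\min_X\sum_i\max_{j\in\Ncal_i}(X_{ii}+X_{jj}-2X_{ij})$ over $X\succeq0$ with unit trace and $X\mathbf 1=0$. Let $\theta$ be centered Gaussian with the optimal $X$ as covariance. Then $\E V(\theta)=1$. The expected maximum of the squares of at most $N$ centered Gaussians is $O(\log2N)$ times their largest variance. Hence $\gamma_{\SM}\le\E\sum_i\max_{j\in\Ncal_i}(\theta_i-\theta_j)^2\le O(\log2N)\gamma^*$.
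\end{proof}

\section{Set-wise Coordinate Descent without Polling}

We write $g^k=\nabla F(\lambda^k)$ and $\Delta_k=\E\,\Delta(\lambda^k)$, and $\E_k$ for the expectation given everything that happened before iteration $k$.

\begin{definition}[\textit{\textbf{Set-wise CD and time constant}}]
At iteration $k$ of a set-wise CD algorithm, a uniformly random index $i$ activates, selects $\ell\in\Scal_i$, and sets
\begin{equation}\label{eq:update}
\lambda^{k+1}_\ell=\lambda^k_\ell-g^k_\ell/L ,
\end{equation}
leaving the other blocks unchanged. The algorithm \emph{does not poll} if $g_\ell^k$ is the only information on $F$ that it receives in this iteration. It has \emph{time constant} $\tau$ if $\Delta_k\le2e^{-k/(n\tau)}\Delta_0$ for all $k$.
\end{definition}

By \eqref{eq:smooth}, every update satisfies
\begin{equation}\label{eq:descent}
F(\lambda^{k+1})\le F(\lambda^k)-\norm{g_\ell^k}^2/(2L),
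\end{equation}
and \eqref{eq:sc} gives $\Delta(\lambda)\le\norm{\nabla F(\lambda)}_{\SM}^2/(2\sigma)$. As in \cite{costantini2022}, it follows that SGS-CD has time constant $K$ and SU-CD has time constant $NK$. On a network, \eqref{eq:descent} and Lemma~\ref{lem:network} show that fixed probabilities $P$ have time constant $2\kappa/\gamma(P)\ge K$.

\subsection{Set-wise Bandit CD (SB-CD)}

SB-CD has two parameters, $p\in(0,1)$ and $\delta\in(0,1]$. A node makes a \emph{guided} pick with probability $p$ and a \emph{uniform} pick otherwise. It stores a vector $x$ with $N_i+1$ entries. For $\ell\in\Scal_i$, the score $x_\ell$ estimates the recent disagreement on edge $\ell$. The benchmark $x_0$ estimates the recent disagreement found by guided picks. Node $i$ forgets old observations at the rate
\begin{equation}\label{eq:beta}
\beta_i=\frac{\delta^2}{pH_i^2}\le 1,\qquad\text{where}\quad H_i=\max\Big\{\frac1p,\ \frac{N_i}{1-p}\Big\}.
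\end{equation}

Guided picks follow a distribution $q=q(x)$ on $\Scal_i$ that favors the edges whose score exceeds the benchmark. If no score exceeds $x_0$, then $q$ is concentrated on an edge with the largest score. Otherwise, with $(\cdot)_+=\max\{\cdot,0\}$,
\begin{equation}\label{eq:q}
q_\ell=\frac{(x_\ell-c)_+}{c-x_0},\qquad\text{where $c>x_0$ solves}\quad\sum_{\ell\in\Scal_i}(x_\ell-c)_+=c-x_0 .
\end{equation}
The difference of the two sides of this equation is continuous and strictly decreasing in $c$, positive at $x_0$ and eventually negative. So $c$ exists and is unique, and it can be found by sorting the scores. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Set-wise Bandit CD (SB-CD), as run by node $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f_i$, step $1/L$, parameters $p,\delta$
\STATE Set $\beta_i$ by \eqref{eq:beta}, and $x=(x_0,(x_\ell)_{\ell\in\Scal_i})\gets0$
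\FOR{each activation of node $i$}
\STATE With probability $p$ draw $\ell\equiv(i,j)$ from $q(x)$; otherwise draw it uniformly from $\Scal_i$
\STATE Send $\theta_i$ to $j$ and receive $\theta_j$; let $a=\norm{\nabla_\ell F(\lambda)}=\norm{\theta_i-\theta_j}$
\STATE Both $i$ and $j$ apply \eqref{eq:update}
\STATE Let $r=0$, except that $r_0=a/p$ after a guided pick and $r_\ell=N_ia/(1-p)$ after a uniform pick
\STATE $x\gets(1-\beta_i)x+\beta_ir$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Rule \eqref{eq:q} is chosen for the following property. Let $\Ccal=\{x:x_\ell\le x_0\text{ for all }\ell\in\Scal_i\}$ be the convex cone of states in which no edge beats the benchmark.

\begin{lemma}\label{lem:cone}
Let $\pi$ be the projection of $x$ onto $\Ccal$, and $w=x-\pi$. Then $\ip{w,m}=0$ for every vector $m$ with $m_0=\sum_\ell q_\ell(x)m_\ell$.
\end{lemma}

\begin{proof}
If $x\in\Ccal$ then $w=0$. Otherwise let $\pi'_0=c$ and $\pi'_\ell=\min\{x_\ell,c\}$. Then $\pi'\in\Ccal$ and $x-\pi'=(c-x_0)(-1,q)$. This vector has a nonpositive inner product with every element of $\Ccal$. It is orthogonal to $\pi'$, since $\pi'_\ell=c$ whenever $q_\ell>0$. Hence $\pi'=\pi$, and $w$ is a multiple of $(-1,q)$.
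\end{proof}

\subsection{Rate of SB-CD}

Throughout this subsection $H=\max_iH_i$, $\nu=1+\delta$, and
\begin{equation}\label{eq:params}
\tau=\nu^{13}\Big(\frac Kp+\frac{2pH^2}{\delta^3}\Big),\qquad
\rho=\frac1{n\tau},\qquad b_i=\frac{\beta_i}n,\qquad b=\min_ib_i=\frac{\delta^2}{npH^2}.
\end{equation}
These definitions give
\begin{equation}\label{eq:rho}
\frac1\rho=\nu^{13}\Big(\frac{nK}p+\frac2{\delta b}\Big),\qquad\text{and so}\qquad\rho\le\frac{\delta b}2\le\frac12 .
\end{equation}
Fix a horizon $t\ge0$. For a nonnegative random sequence $u$ let
\[
\ws u=\sum_{k=0}^t(1-\rho)^{-k}\,\E u_k .
\]
All such sums below are finite, because each iteration has finitely many outcomes. The map $u\mapsto\ws{u^2}^{1/2}$ is a weighted $L^2$ norm and obeys the triangle inequality. For a sequence $y$ of vectors or scalars, the moving average $\bar y=\avg_a y$ is defined by $\bar y^0=0$ and $\bar y^{k+1}=(1-a)\bar y^k+ay^k$.

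\begin{lemma}\label{lem:filter}
Let $b\le a\le1$, and let $u,z$ be nonnegative sequences. Suppose that $\E u_{k+1}\le(1-a)\E u_k+a\E z_k$ for all $k$, or that this holds for all $k$ with $z_{k+1}$ in place of $z_k$. Then
\[
\ws u\le\nu\big(\E u_0/a+\ws z\big).
\]
In particular, $\ws{\norm{\avg_ay}^2}\le\nu\ws{\norm y^2}$.
\end{lemma}

\begin{proof}
Multiply by $(1-\rho)^{-k}$ and sum over $0\le k<t$. In both cases we obtain $(1-\rho)(\ws u-\E u_0)\le(1-a)\ws u+a\ws z$, and therefore $(a-\rho)\ws u\le\E u_0+a\ws z$. By \eqref{eq:rho}, $a-\rho\ge a(1-\delta/2)\ge a/\nu$. The last claim follows from the convexity of $\norm\cdot^2$.
\end{proof}

Let $q^k$ be the guided distribution of node $i$ at iteration $k$. The expected squared gradient that this node would find, if it activated, is
\[
s_i^k=p\sum_{\ell\in\Scal_i}q_\ell^k\norm{g^k_\ell}^2+\frac{1-p}{N_i}\sum_{\ell\in\Scal_i}\norm{g^k_\ell}^2 .
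\]
Taking expectations in \eqref{eq:descent} gives the progress per iteration,
\begin{equation}\label{eq:progress}
\Delta_k-\Delta_{k+1}\ge\frac1{2Ln}\sum_{i=1}^n\E s_i^k .
\end{equation}

For SGS-CD, $s_i^k$ would be replaced by $\max_{\ell\in\Scal_i}\norm{g_\ell^k}^2$. The next lemma shows that SB-CD achieves a comparable quantity for the averaged gradient
\[
\bar g=\avg_b g ,
\]
which appears only in the analysis.

\begin{lemma}\label{lem:regret}
For every node $i$, $\ \ws{\max_{\ell\in\Scal_i}\norm{\bar g_\ell}^2}\le\nu^{11}\ws{s_i}/p$.
\end{lemma}

\begin{proof}
Let $x^k$ be the vector stored by node $i$ before iteration $k$, and $D=\ws{s_i}$. Define $m^k$ by $m_\ell^k=\norm{g^k_\ell}$ for $\ell\in\Scal_i$ and $m_0^k=\sum_\ell q_\ell^km_\ell^k$. Let $\E'_k$ be the expectation given the past and given that $i$ activates at iteration $k$. The vector $r$ of Algorithm~\ref{alg} satisfies
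\begin{equation}\label{eq:r}
\E_k'r=m^k,\qquad\E'_k\norm r^2\le H_i^2s_i^k .
\end{equation}
Recall from \eqref{eq:beta} that $\beta_iH_i^2=\delta^2/p$.

\emph{Step 1: the stored vector stays close to $\Ccal$.}
Write $x^k=\pi^k+w^k$ as in Lemma~\ref{lem:cone}. Since $(1-\beta_i)\pi^k\in\Ccal$, an activation of $i$ gives $\norm{w^{k+1}}\le\norm{(1-\beta_i)w^k+\beta_ir}$. After squaring, the cross term has mean zero by Lemma~\ref{lem:cone} and \eqref{eq:r}. Node $i$ activates with probability $1/n$, and otherwise $x^{k+1}=x^k$. Using $(1-\beta_i)^2\le1-\beta_i$, we get
\[
\E_k\norm{w^{k+1}}^2\le(1-b_i)\norm{w^k}^2+b_i\beta_iH_i^2s_i^k .
\]
As $w^0=0$, Lemma~\ref{lem:filter} gives $\ws{\norm w^2}\le\nu\delta^2D/p$.

\emph{Step 2: the stored vector tracks $\bar m=\avg_{b_i}m$.}
By convexity and \eqref{eq:r}, $\E_k\norm{x^{k+1}}^2\le(1-b_i)\norm{x^k}^2+b_iH_i^2s_i^k$, so $\ws{\norm x^2}\le\nu H_i^2D$. Let $v=x-\bar m$. We have $\E_kx^{k+1}=(1-b_i)x^k+b_im^k$, and $\bar m^{k+1}$ is determined before iteration $k$. Hence $\E_kv^{k+1}=(1-b_i)v^k$, and the conditional variance of $v^{k+1}$ is at most
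\[
\E_k\norm{x^{k+1}-x^k}^2=b_i\beta_i\,\E_k'\norm{r-x^k}^2\le b_i\beta_i\big(H_i^2s_i^k+\norm{x^k}^2\big).
\]
The last step uses that $r$ and $x^k$ have nonnegative entries. Therefore
\[
\E_k\norm{v^{k+1}}^2\le(1-b_i)\norm{v^k}^2+b_i\beta_i\big(H_i^2s_i^k+\norm{x^k}^2\big),
\]
and Lemma~\ref{lem:filter} gives $\ws{\norm v^2}\le\nu(1+\nu)\beta_iH_i^2D\le2\nu^2\delta^2D/p$.

\emph{Step 3: no fixed edge does much better than the guided picks.}
Let $\alpha^k=\max_{\ell\in\Scal_i}\bar m_\ell^k$. Since $\bar m=\pi+w-v$ and $\pi_\ell\le\pi_0$,
\[
0\le\alpha^k\le\bar m_0^k+\sqrt2\,\norm{w^k}+\sqrt2\,\norm{v^k}.
\]
By Jensen's inequality $(m_0^k)^2\le s_i^k/p$, so $\ws{\bar m_0^2}\le\nu D/p$. The triangle inequality and Steps 1 and 2 yield
\[
\ws{\alpha^2}^{1/2}\le\nu\big(1+(\sqrt2+2)\delta\big)\sqrt{D/p}\le\nu^5\sqrt{D/p}.
\]

\emph{Step 4: passing from the node's rate $b_i$ to the common rate $b$.}
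Let $y=\avg_{b_i}g$, so that $\norm{y_\ell^k}\le\bar m_\ell^k\le\alpha^k$ for $\ell\in\Scal_i$. Put $\xi=b/b_i\in(0,1]$. The sequence $z=\bar g-\xi y$ satisfies $z^0=0$ and $z^{k+1}=(1-b)z^k+b(1-\xi)y^k$. Hence $\bar g=\xi y+(1-\xi)\avg_by$, and
\[
\max_{\ell\in\Scal_i}\norm{\bar g_\ell}\le\xi\alpha+(1-\xi)\avg_b\alpha .
\]
By the triangle inequality and Lemma~\ref{lem:filter}, $\ws{\max_{\ell\in\Scal_i}\norm{\bar g_\ell}^2}\le\nu\ws{\alpha^2}\le\nu^{11}D/p$.
\end{proof}

A small averaged gradient need not imply a small error, since gradients taken at different points may cancel. Convexity limits this cancellation. Define affine functions by $\phi_0\equiv\min F$ and
\[
\phi_{k+1}(y)=(1-b)\phi_k(y)+b\big[F(\lambda^k)+\ip{g^k,y-\lambda^k}\big].
\]
Then $\phi_k\le F$ everywhere and $\nabla\phi_k=\bar g^k\in\Rcal$. Let $e_k=F(\lambda^k)-\phi_k(\lambda^k)\ge0$, so that $e_0=\Delta_0$.

\begin{lemma}\label{lem:model}
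Let $\ell_k$ be the block updated at iteration $k$. Then
\begin{align}
\Delta(\lambda^k)&\le\nu\Big(\frac{\norm{\bar g^k}_{\SM}^2}{2\sigma}+\frac{e_k}\delta\Big),\label{eq:gap}\\
e_{k+1}&\le(1-b)e_k+\frac{\norm{\bar g^{k+1}_{\ell_k}}^2}{2L}.\label{eq:e}
\end{align}
\end{lemma}

\begin{proof}
Let $R=\norm{\lambda^*-\lambda^k}_*$, $a\in(0,1)$ and $y=(1-a)\lambda^k+a\lambda^*$. Apply \eqref{eq:sc} at $y$ towards $\lambda^k$ and towards $\lambda^*$, and add the results with weights $1-a$ and $a$. This gives the last inequality in
\[
F(\lambda^k)-e_k-aR\norm{\bar g^k}_{\SM}\le\phi_k(y)\le F(y)\le F(\lambda^k)-a\Delta(\lambda^k)-\tfrac\sigma2a(1-a)R^2 .
\]
Dividing by $a$ and maximizing over $R$, we find $\Delta(\lambda^k)\le e_k/a+\norm{\bar g^k}_{\SM}^2/(2\sigma(1-a))$. The choice $a=\delta/\nu$ gives \eqref{eq:gap}.

Next, $F(\lambda^k)-\phi_{k+1}(\lambda^k)=(1-b)e_k$. With $\ell=\ell_k$, \eqref{eq:update} and \eqref{eq:descent} give
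\[
e_{k+1}=(1-b)e_k+F(\lambda^{k+1})-F(\lambda^k)+\tfrac1L\ip{\bar g_\ell^{k+1},g_\ell^k}
\le(1-b)e_k+\tfrac1L\Big(\ip{\bar g_\ell^{k+1},g_\ell^k}-\tfrac12\norm{g^k_\ell}^2\Big).
\]
The last bracket is at most $\frac12\norm{\bar g_\ell^{k+1}}^2$.
\end{proof}

Both terms of \eqref{eq:gap} are thus driven by $\bar g$, which Lemma~\ref{lem:regret} charges to the progress \eqref{eq:progress}. This closes the argument.

\begin{theorem}[\textit{\textbf{Rate of SB-CD}}]\label{thm:main}
Under Assumption~\ref{ass}, for all $p\in(0,1)$, $\delta\in(0,1]$ and $k\ge0$, SB-CD satisfies
\[
\E F(\lambda^k)-F(\lambda^*)\le2\Big(1-\frac1{n\tau}\Big)^k\big[F(\lambda^0)-F(\lambda^*)\big],\qquad
\tau=(1+\delta)^{13}\Big(\frac Kp+\frac{2pH^2}{\delta^3}\Big),
\]
where $H=\max\{1/p,\,N/(1-p)\}$.
\end{theorem}

\begin{proof}
Let $\mathcal D=\frac1{2Ln}\sum_i\ws{s_i}$. Summing Lemma~\ref{lem:regret} over the nodes gives
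\begin{equation}\label{eq:gbar}
\ws{\norm{\bar g}_{\SM}^2}\le2Ln\,\nu^{11}\mathcal D/p .
\end{equation}
Define
\[
h_k=p\norm{\bar g^k}_{\SM}^2+\sum_{i=1}^n\frac{1-p}{N_i}\sum_{\ell\in\Scal_i}\norm{\bar g^k_\ell}^2 .
\]
We bound the first term by \eqref{eq:gbar}, and the second by Lemma~\ref{lem:filter} and the definition of $s_i$. This gives $\ws h\le2Ln(\nu^{11}+\nu)\mathcal D$. Since $\bar g^{k+1}$ is determined before $\ell_k$ is drawn, $\E_k\norm{\bar g_{\ell_k}^{k+1}}^2\le h_{k+1}/n$. By \eqref{eq:e} and Lemma~\ref{lem:filter} with $z=h/(2Lnb)$,
\begin{equation}\label{eq:ebound}
\ws e\le\frac\nu b\big(\Delta_0+2\nu^{11}\mathcal D\big).
\end{equation}
Insert \eqref{eq:gbar} and \eqref{eq:ebound} into \eqref{eq:gap}, and then use \eqref{eq:rho}:
\begin{equation}\label{eq:loop}
\ws\Delta\le\Big(\frac{\nu^{12}nK}p+\frac{2\nu^{13}}{\delta b}\Big)\mathcal D+\frac{\nu^2}{\delta b}\Delta_0\le\frac1\rho\Big(\mathcal D+\frac{\Delta_0}2\Big).
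\end{equation}
On the other hand, \eqref{eq:progress} and summation by parts give
\[
\mathcal D\le\sum_{k=0}^t(1-\rho)^{-k}(\Delta_k-\Delta_{k+1})=(1-\rho)\Delta_0+\rho\ws\Delta-(1-\rho)^{-t}\Delta_{t+1}.
\]
When we substitute \eqref{eq:loop}, $\mathcal D$ cancels. As $\rho\le1/2$, we are left with
\[
(1-\rho)^{-t}\Delta_{t+1}\le(3/2-\rho)\Delta_0\le2(1-\rho)\Delta_0 .
\]
The horizon $t\ge0$ was arbitrary, and the case $k=0$ is trivial.
\end{proof}

\begin{corollary}\label{cor:rates}
(a) For $\delta\le1/2$ and $p=1-\delta$, SB-CD has time constant $(1+\delta)^{15}(K+2N^2/\delta^5)$. This is at most $(1+\delta)^{16}K$ whenever $K\ge2N^2/\delta^6$.

(b) For $K\ge1$, $\delta=1/2$ and $p=\frac12\min\{1,\sqrt K/N\}$, SB-CD has time constant $O(K+N\sqrt K)$.
\end{corollary}

\begin{proof}
In (a), $H=N/\delta$ and $1/p\le(1+\delta)^2$. In (b), $H\le2N$, so $pH^2\le2N\sqrt K$, while $K/p\le2K+2N\sqrt K$.
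\end{proof}

\begin{remark}
On a network we may take $K=2\kappa/\gamma^*$, which is the time constant of the optimal fixed probabilities. For averaging, this is the bound of \cite{boyd2006} for optimized randomized gossip. When $\kappa/\gamma^*\gg N^2$, part (a) reaches it within a factor arbitrarily close to one, although no node knows the graph or solves the semidefinite program.
\end{remark}

\subsection{A matching lower bound}

We now show that neither term in Corollary~\ref{cor:rates}(b) can be removed. The term $N\sqrt K$ is necessary even for a larger class of methods, which allows momentum and free sharing of information.

\begin{definition}[\textit{\textbf{One-query algorithm}}]
A one-query algorithm starts at $\lambda^0=0$. At each iteration a uniformly random index $i$ activates. The algorithm chooses $\ell\in\Scal_i$ and a point $y$, using the entire history and its own randomness, and receives $\nabla_\ell F(y)$. All its query points and iterates vanish on the blocks for which it has not yet received a nonzero answer.
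\end{definition}

A set-wise CD algorithm that starts at $0$ and does not poll is a one-query algorithm.

\begin{theorem}[\textit{\textbf{Cost of not polling}}]\label{thm:lower}
Let $K\ge8$, $n\ge2$ and $d=1$, and let $\Scal_1,\dots,\Scal_n$ be disjoint sets of size $N$.

(a) For every one-query algorithm and every $k<n^2N/4$, there is a function that satisfies Assumption~\ref{ass} with $L/\sigma=K$ and on which
\[
\Delta_k\ge\tfrac12\exp\Big(-\frac{23k}{nN\sqrt K}\Big)\Delta_0>0 .
\]
(b) There are such a function and a starting point for which every set-wise CD algorithm, with or without polling, has $\Delta_k\ge\exp(-5k/(nK))\Delta_0>0$ for all $k$.

Consequently, the best time constant that set-wise CD without polling can guarantee in terms of $K$ and $N$ is $\Theta(K+N\sqrt K)$.
\end{theorem}

\begin{proof}
In both parts $F$ depends on at most one coordinate $z_i$ of each set, and $\Rcal$ is the span of these coordinates. Then $\norm\cdot_*$ is the Euclidean norm of $z$.

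(a) Choose the position of $z_i$ in $\Scal_i$ uniformly at random, independently for each $i$. Let $\omega=1-\sqrt{2/K}\ge1/2$ and
\[
F=\frac L4\sum_{i=1}^nu_i^2,\qquad u_1=\sqrt{1-\omega^2}\,(z_1-1),\qquad u_i=z_i-\omega z_{i-1}\quad(i\ge2).
\]
The Hessian in $z$ is $L/2$ times a tridiagonal matrix with diagonal $(1,1+\omega^2,\dots,1+\omega^2,1)$ and off-diagonal entries $-\omega$. Its diagonal entries are at most $L$. By Gershgorin's theorem its eigenvalues are at least $L(1-\omega)^2/2=L/K$. So Assumption~\ref{ass} holds, with $\min F=0$ and $\Delta_0=L(1-\omega^2)/4$.

For $0\le m<n$ we have
\[
z_{m+1}=\omega^m+\frac{\omega^m}{\sqrt{1-\omega^2}}\,u_1+\sum_{i=2}^{m+1}\omega^{m+1-i}u_i ,
\]
and the squares of the coefficients of the $u_i$ sum to $1/(1-\omega^2)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:chain}
z_{m+1}=0\quad\Longrightarrow\quad F\ge\omega^{2m}\Delta_0 .
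\end{equation}

We maintain a counter $m$, initially $0$. Whenever the algorithm queries a coordinate of $\Scal_{m+1}$, we tell it whether this coordinate is $z_{m+1}$, and if so we increase $m$ by one. By induction, all query points and iterates have $z_j=0$ for $j>m$, because at such points every partial derivative in a set $\Scal_j$ with $j\ge m+2$ is zero. Let $f$ be the number of distinct positions of $\Scal_{m+1}$ tried since the counter reached $m$. The history excludes these positions and contains no other information on the positions of $z_{m+1},\dots,z_n$. So $z_{m+1}$ is uniform among the $N-f$ remaining positions.

The potential $m+f/N$ changes only when a new position of $\Scal_{m+1}$ is tried. It then grows by $1-f/N$ with probability $1/(N-f)$, and by $1/N$ otherwise. Since $\Scal_{m+1}$ activates with probability $1/n$, the expected growth per iteration is at most $2/(nN)$. By Markov's inequality, after $k$ iterations $m\le4k/(nN)<n$ with probability at least $1/2$. By \eqref{eq:chain}, the expected error is at least $\frac12\omega^{8k/(nN)}\Delta_0$, and some fixed choice of the positions attains this bound. Finally, $\omega\ge e^{-2\sqrt{2/K}}$ and $16\sqrt2<23$.

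(b) Take $F=\frac L2(z_1^2+z_2^2)-L(1-1/K)z_1z_2$ and start at $z=(1,1)$. The smallest eigenvalue of the Hessian is $L/K=\Delta_0$, so $F\ge\min\{z_1,z_2\}^2\Delta_0$ for $z\ge0$. An update of one of the two coordinates is an exact line search and sets it to $1-1/K$ times the other. Thus $z$ stays positive, and $\min\{z_1,z_2\}$ is multiplied by at least $1-1/K$ when $\Scal_1$ or $\Scal_2$ activates. On average there are $2k/n$ such activations. Jensen's inequality gives $\Delta_k\ge(1-1/K)^{4k/n}\Delta_0\ge e^{-5k/(nK)}\Delta_0$.

For the last claim, let $\tau$ be a time constant valid for all $n$. Part (a), with $k=\lceil n^2N/4\rceil-1$ and $n\to\infty$, gives $\tau\ge N\sqrt K/23$. Part (b) gives $\tau\ge K/5$. Corollary~\ref{cor:rates}(b) is the matching upper bound.
\end{proof}

\subsection{Case of networks: paying the overhead once}

In Theorem~\ref{thm:lower}(a) the useful coordinates are hidden in the objective. In a network, edges that are useful for all objectives can be found from the graph alone, by running SB-CD on a test problem.

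The test problem is averaging, $f_i(\theta)=\frac12\norm{\theta-y_i}^2$, started at $\lambda^0=0$. Here $\theta_i=y_i+(\Lambda\lambda)_i$ and $\Delta=V(\theta)/2$. By Lemma~\ref{lem:network}, Assumption~\ref{ass} holds for any $L\ge2$ and any $\sigma\le\gamma^*$. With $\eta=1/L$, the update \eqref{eq:update} reads
\begin{equation}\label{eq:averaging}
\theta_i\gets\theta_i-\eta(\theta_i-\theta_j),\qquad\theta_j\gets\theta_j+\eta(\theta_i-\theta_j)\qquad\text{(simultaneously)},
\end{equation}
which multiplies $\theta$ by a doubly stochastic matrix. The next lemma says that a sequence of contacts can contract a vector only if it uses edges across which the \emph{initial} vector varies.

\begin{lemma}\label{lem:contacts}
Suppose that steps \eqref{eq:averaging} with $\eta\le1/2$, on edges $(i_1,j_1),\dots,(i_k,j_k)$, take $y\in\R^n$ to a vector $y'$ with $\norm{y'}\le\norm y/2$. Then $\eta\sum_{s=1}^k(y_{i_s}-y_{j_s})^2\ge\norm y^2/4$.
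\end{lemma}

\begin{proof}
Let $u_s$ be the value of $\theta_{i_s}-\theta_{j_s}$ just before step $s$. That step lowers $\norm\theta^2$ by $2\eta(1-\eta)u_s^2\ge\eta u_s^2$, so $\eta\sum_su_s^2\le\norm y^2$. By the Cauchy-Schwarz inequality,
\[
\tfrac12\norm y^2\le\ip{y,y-y'}=\eta\sum_su_s(y_{i_s}-y_{j_s})\le\norm y\Big(\eta\sum_s(y_{i_s}-y_{j_s})^2\Big)^{1/2}.\qedhere
\]
\end{proof}

In this subsection only, we assume that the nodes know $n$, $N$ and a number $0<\gamma\le\gamma^*$, and that they agree on when each of $O(\log n)$ phases begins. Set
\[
L=\max\{2,\gamma N^2\},\qquad\sigma=\gamma,\qquad K=\max\{2/\gamma,N^2\},\qquad p=\delta=1/2 .
\]
The step is deliberately short, so that $K\ge N^2$ and the time constant of Theorem~\ref{thm:main} is $\tau=\Theta(K)$. Let $k_0=\lceil n\tau\ln8\rceil$ and $J=\lceil8\ln(8n^2)\rceil$. By the Johnson-Lindenstrauss lemma \cite{dasgupta2003} there is $d_0=O(\log n)$ with the following property: for any $n$ points, a random map into $\R^{d_0}$ with independent $\Ncal(0,1/d_0)$ entries multiplies all their squared distances by factors in $[1/2,3/2]$ with probability at least $1/2$.

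The \emph{learning run} proceeds as follows. Each node draws $J$ test vectors in $\R^{d_0}$ with independent $\Ncal(0,1/d_0)$ entries. There are $J$ phases of $k_0$ iterations. Every contact applies \eqref{eq:averaging} to all $J$ test vectors. In phase $t$, the neighbors are chosen by a fresh copy of SB-CD that looks only at the $t$-th test vectors. At the end, $P_{ij}$ is the fraction of its activations in which node $i$ chose $j$ (uniform if $i$ never activated).

\begin{theorem}[\textit{\textbf{Learning near-optimal probabilities}}]\label{thm:learn}
The learning run takes $O((1/\gamma+N^2)\log n)$ rounds, with one exchange of $O(\log^2n)$ numbers per iteration. With probability at least $1-1/n$, it outputs $P$ with $\gamma(P)=\Omega(\gamma/\log n)$.

In particular, if $\gamma=\Omega(\gamma^*)$, then on this event set-wise CD with the fixed probabilities $P$ has time constant $O(\log n\,\log2N)\cdot2\kappa/\gamma_{\SM}$ for every choice of the $f_i$.
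\end{theorem}

\begin{proof}
We extend $V$ to matrices with one row per node. For every such $X$ and every doubly stochastic $Q$,
\begin{equation}\label{eq:pairs}
V(X)=\frac1n\sum_{i<j}\norm{X_i-X_j}^2,\qquad V(X)-V(QX)=\sum_{i<j}(Q^TQ)_{ij}\norm{X_i-X_j}^2 .
\end{equation}
The second identity holds because $Q$ preserves the mean and $I-Q^TQ$ is a Laplacian with nonnegative weights $(Q^TQ)_{ij}$.

Let $Q_t$ be the product of the averaging matrices of phase $t$, and let $W_1=I$ and $W_{t+1}=Q_tW_t$. Let $Z_t\in\R^{n\times d_0}$ hold the initial $t$-th test vectors. The earlier phases never look at them, so $Z_t$ is independent of $W_t$. Phase $t$ is a run of SB-CD from $X=W_tZ_t$, and Theorem~\ref{thm:main} gives $\E[V(Q_tX)\mid W_t,Z_t]\le V(X)/4$.

Given $W_t$, with probability at least $1/2$ the squared distances between the rows of $X$ are within factors $[1/2,3/2]$ of those between the rows of $W_t$. On this event \eqref{eq:pairs} gives $V(X)\ge V(W_t)/2$. It also gives $V(W_t)-V(QW_t)\ge\frac23(V(X)-V(QX))$ for all doubly stochastic $Q$ at once, so it does not matter that $Q_t$ depends on $Z_t$. On this event, therefore,
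\[
\E[V(W_t)-V(W_{t+1})\mid W_t,Z_t]\ge\tfrac23\cdot\tfrac34\cdot\tfrac12V(W_t)=\tfrac14V(W_t).
\]
Off the event, the decrease is still nonnegative. Hence $\E V(W_{t+1})\le\frac78\E V(W_t)$. Since $V(I)=n-1$, the final matrix $W=W_{J+1}$ has $\E V(W)\le ne^{-J/8}\le1/(8n)$.

With probability at least $1-1/(2n)$ we thus have $V(W)=\norm{W-\frac1n\mathbf 1\mathbf 1^T}_F^2\le1/4$, and then $\norm{Wy}\le\norm y/2$ for every $y\perp\mathbf 1$. Let $c_{ij}$ be the number of times that $i$ chose $j$. By Lemma~\ref{lem:contacts},
\[
\sum_{i,j}c_{ij}(y_i-y_j)^2\ge\tfrac L4\norm y^2\qquad\text{for all }y\perp\mathbf 1 .
\]
The number of activations of a node is binomial with mean $Jk_0/n\ge J$. By the Chernoff bound, the probability that some node exceeds twice this mean is at most $ne^{-J/3}\le1/(2n)$. If none does, $P_{ij}\ge nc_{ij}/(2Jk_0)$. Since $k_0=O(nL/\gamma)$, we conclude that
\[
\gamma(P)\ge\frac{nL}{8Jk_0}=\Omega\Big(\frac\gamma{\log n}\Big).
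\]
Fixed probabilities have time constant $2\kappa/\gamma(P)$, so the last claim follows from \eqref{eq:gammas}.
\end{proof}

\section{An Example with the Full Speedup}\label{sec:example}

So far we have compared guarantees. We now give networks on which the actual number of messages drops by a factor of order $N$.

Place $m\ge4$ cliques of $m$ nodes each on a ring, and join every node to its copies in the two adjacent cliques. Then $n=m^2$ and every degree is $N=m+1$. The nodes do not know which of their edges leave their clique. Consider averaging with $L=2$.

\emph{SB-CD.} Let $P$ give probability $1/4$ to each ring neighbor and spread the rest evenly over the clique. The graph is a Cartesian product, so
\[
\gamma(P)=\min\Big\{1-\cos\frac{2\pi}m,\ \frac m{m-1}\Big\}\ge\frac8{m^2}.
\]
Hence $K\le m^2/4$. By Corollary~\ref{cor:rates}(a) with $\delta=1/2$, SB-CD reduces the expected error by a factor $\epsilon\le 1/2$ with $O(n^2\log(1/\epsilon))$ messages, from any initial values. It uses no tuning and no learning run.

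\emph{Any rule.} Give the nodes of the $a$-th clique the initial value $y_i=\cos(2\pi a/m)$. Then $y\perp\mathbf 1$ and $\norm y^2=n/2$. Moreover, $|y_i-y_j|$ is at most $2\pi/m$ on ring edges and is $0$ on clique edges. By Lemma~\ref{lem:contacts}, any sequence of contacts that divides the error by $4$ contains at least $nm^2/(16\pi^2)=\Omega(n^2)$ contacts along ring edges. For constant accuracy, SB-CD is therefore within a constant factor of every neighbor selection rule, including rules that see the whole state of the network for free.

\emph{SU-CD and SGS-CD.} SU-CD uses a ring edge with probability $2/N$ per iteration. By Markov's inequality, it needs $\Omega(n^2N)$ iterations to divide the error by $4$ with probability $1/2$. SGS-CD needs $\Omega(n^2)$ iterations and sends $N+1$ vectors in each. Both therefore send $\Omega(n^{5/2})$ messages, against $O(n^2)$ for SB-CD.

\section{Discussion}\label{sec:discussion}

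The speedup that the local GS rule offers in iterations can be turned into a speedup in messages. When $K\gg N^2$, a node's own past exchanges contain enough information to recover the GS guarantee with its leading constant. For smaller $K$, the worst-case time constant without polling is of order $N\sqrt K$. On a network, this recurring cost can be replaced by a single learning run, at the price of logarithmic factors.

The results have limits. Theorem~\ref{thm:main} matches the guarantee of SGS-CD, which may itself converge faster than its guarantee on a given instance. We have not optimized the constants or the dependence on $\delta$, and we report no experiments. The hard instances of Theorem~\ref{thm:lower} are general set-wise problems, not duals of \eqref{eq:primal}. We do not know whether, on networks, the overhead can be paid only once without the test vectors and phases of Theorem~\ref{thm:learn}. We also do not know whether $O(K+N\sqrt K)$ is attainable without an estimate of $K$.

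Accelerated CD \cite{nesterov2012,hendrikx2019,even2021} lies outside the class studied here. With uniform sampling it needs $O(N\sqrt K)$ rounds per factor $e$, which for $K\gg N^2$ is better than any set-wise CD algorithm can guarantee. Theorem~\ref{thm:main} does not improve on that bound. For $K\le N^2$, however, Corollary~\ref{cor:rates}(b) reaches the same order by neighbor selection alone, with monotone updates and no shared schedule or clock, and by Theorem~\ref{thm:lower}(a) momentum cannot improve this order in the worst case. On networks, the probabilities of Theorem~\ref{thm:learn} can be given to any method that accepts fixed contact probabilities, including accelerated ones. The best rate of such a combination remains to be determined.

\end{document}
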